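# Polar Sampling at Subpolynomial Cost for Log-Concave Densities with a Well-Conditioned Envelope

Claude

*Autonomous unpublished manuscript*

The polar slice sampler converges in a dimension-free number of iterations on spherically symmetric log-concave targets. That guarantee is lost for elliptical contours, and it ignores the work done within an iteration. This paper gives a polar method whose number of density evaluations is almost independent of dimension for a class of asymmetric, non-smooth targets. To a log-concave density on $\mathbf R^d$, with a pole at an interior point where the density is at least $e^{-(d+1)}$ times its maximum, we attach a convex body, the *polar envelope*. Suppose the squared gauge of this body has known Hessian bounds with ratio $\kappa$. Then, for every $\varepsilon>0$, a draw with total variation error $\delta$ needs $O_\varepsilon(\kappa(d\kappa/\delta)^\varepsilon)$ expected evaluations of the log-density and a subgradient, and $d$ times as many arithmetic operations. The condition holds for well-conditioned densities subject to one suitably placed smooth constraint or radial penalty, however steep. Without smoothness, order $d^{1/5}$ evaluations can be necessary.

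## 1. Introduction.

Roberts and Rosenthal (2002) observed that a log-concave density $\pi$ stays log-concave along rays after multiplication by the polar Jacobian. They deduced that the polar slice sampler, suitably started, converges within 525 iterations for every spherically symmetric log-concave target. The result is independent of the dimension and of the radial profile of $\pi$.

Two difficulties remained. First, for other targets their bound depends on an asymmetry parameter, the ratio of the smallest to the largest value of $\sup_r r^{d-1}\pi(ru)$ over directions $u$. For a centred Gaussian with condition number $\kappa$ this equals $\kappa^{-(d-1)/2}$. Second, the bound counts iterations, each of which is itself a $d$-dimensional sampling problem. Rudolf and Schär (2024) proved a dimension-free spectral gap under rotational invariance. Schär, Habeck and Rudolf (2023) gave a cheaper Gibbsian variant, whose gap is studied in arXiv:2612.33243.

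Bounds on total cost come from a separate literature. For general log-concave targets they are polynomial in $d$ (see Kook and Vempala, 2026). When the potential has Hessian between $I$ and $\kappa I$, order $\kappa\sqrt d$ gradients suffice up to logarithms (Fan, Yuan and Chen, 2023; Altschuler and Chewi, 2024). OpenAI (2026) reduced the count to $O_\varepsilon(d^\varepsilon)$. That theorem is stated for $C^2$ potentials with $\kappa=2$, exact gradients, total variation error $1/10$ and unrestricted computation. Such Hessian bounds exclude even $e^{-|x|}$, the motivating example of Roberts and Rosenthal, and they exclude every hard constraint.

This paper obtains subpolynomial cost together with indifference to the radial profile. We keep the function $\sup_r r^{d+1}\pi(ru)$, but use its curvature in place of its oscillation. It defines a convex body, and polylogarithmically many uniform points of that body yield a draw from $\pi$. Maximising along rays removes a kink or a wall that crosses the rays, so the body can be smooth and uniformly convex when $\pi$ is neither. If its squared gauge has known Hessian bounds with ratio $\kappa$, the total cost is $O_\varepsilon(\kappa(d\kappa/\delta)^\varepsilon)$ evaluations (Theorem 10). Corollary 11 applies this to two explicit classes. We know of no earlier subpolynomial bound for either class.

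Several ingredients are borrowed. Section 3 uses the ratio-of-uniforms region (Kinderman and Monahan, 1977; Wakefield, Gelfand and Smith, 1991), whose convexity is classical (Leydold, 2000). Its shadow is related to the bodies of Ball (1988) and to the radial transformation of Renegar (2016). Sections 5 and 6 follow the strategy of OpenAI (2026): simulate conditional means with prescribed Gaussian noise, use a measure-preserving flow to make the noise Gaussian, and control time derivatives through cumulants. We claim no credit for that strategy. We need a version with arbitrary condition number and accuracy, inexact gradients and bounded computation, so we prove one in full. The proof also uses stochastic localisation (Eldan, 2013), collocation (Lee, Song and Vempala, 2018) and the proximal sampler (Lee, Shen and Tian, 2021).

Section 2 describes the targets and shows that approximate symmetry alone is not enough. Section 3 introduces the envelope, and Section 4 bounds its curvature. Sections 5 and 6 construct the sampler for the envelope. Section 7 proves the main theorem, and Section 8 concludes.

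## 2. The targets and their cost.

Put $n=d+1$. The target $\nu_\pi$ has density proportional to an integrable function $\pi=e^{-V}$, where

$$V\text{ is convex, lower semicontinuous and finite near }0,\qquad V(0)=0,\qquad V\ge -n. \tag{1}$$

An *evaluation* at $x$ returns $V(x)$ and a subgradient. Where no subgradient exists, it returns a non-zero $p$ with $p\cdot(x'-x)\le0$ whenever $V(x')<\infty$. Real arithmetic, elementary functions, and uniform or normal variates have unit cost. We write $aI\le D^2U\le bI$ to mean that $U-a|x|^2/2$ and $b|x|^2/2-U$ are convex. The letter $G$, with or without a subscript, denotes an independent standard normal vector.

Two classes will serve as applications. In both, $\kappa\ge1$, $V_0(0)=0$ and $W\ge W(0)=0$.

**[A]** $V=V_0+\phi(\Gamma)$, where $V_0\ge0$ and

$$a_0I\le D^2V_0\le\kappa a_0I,\qquad a_1I\le D^2W\le\kappa a_1I$$

for some $a_0\ge0$ and $a_1>0$. Here $\Gamma$ is either $W$, or $\sqrt{2W}$ with $W$ homogeneous of degree two. The function $\phi:[0,\infty)\to[0,\infty]$ is *any* lower semicontinuous convex function, finite near zero, with $\phi(0)=0$, for which $\pi$ is integrable.

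**[B]** $V=V_0$ on $\{W\le d\}$ and $V=\infty$ elsewhere, where

$$I\le D^2V_0\le\kappa I,\qquad|\nabla V_0(0)|\le\sqrt d,\qquad 0\le D^2W\le\kappa I .$$

Class [A] contains every spherically symmetric log-concave density, with $\kappa=1$. It also contains every well-conditioned density with mode at the origin, and the uniform distribution on any convex body with a well-conditioned squared gauge. In [B] the constraint may be the $\sqrt{2d/\kappa}$-neighbourhood of any closed convex set containing the origin: take $W$ to be $\kappa/2$ times the squared distance to that set.

Some smoothness is needed. The following adapts the construction of Nemirovski (1994). Let $\mathbf B$ be the unit ball.

**Proposition 1.** *Consider algorithms making fewer than $\lfloor d^{1/5}\rfloor$ evaluations. Their worst-case total variation error, over uniform distributions on convex bodies between $\frac45\mathbf B$ and $2\mathbf B$ and over valid answers, tends to $1$ as $d\to\infty$.*

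**Proof.** Let $k=\lfloor d^{1/5}\rfloor$ and $\gamma=d^{-9/20}$. For independent uniform unit vectors $v_1,\dots,v_k$, take the body

$$\Big\{x:\ |x|+\tfrac14\max_{i\le k}(v_i\cdot x-i\gamma)\le1\Big\}.$$

At a point outside the body, return $x$ if $|x|>2$. Otherwise return $x/|x|+v_i/4$ for a maximising $i$.

Regard the output as query number $k$, and consider a run in which query $x_t$ is answered using only $v_1,\dots,v_t$. Then $x_t$ is independent of $v_t,\dots,v_k$. With probability tending to one, $|v_i\cdot x_t|<\gamma/2$ whenever $i\ge t$ and $|x_t|\le2$. On this event the run agrees with the true one. Its output then lies outside $2\mathbf B$ or satisfies $v_k\cdot x>-\gamma$.

The part of the body with $v_k\cdot x>-\gamma$ lies in $(1+k\gamma)\mathbf B$. On the other hand, with probability tending to one, $|v_i\cdot v_j|\le\gamma$ for all $i\ne j$. Suppose this holds. If $|z|\le1+1/(64k)$ and $|v_i\cdot z|\le\gamma$ for all $i$, then $x=z-\sum_iv_i/(4k)$ satisfies

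$$|x|\le1+\frac3{64k}+o(1/k),\qquad \tfrac14\max_i v_i\cdot x\le-\frac1{16k}+o(1/k).$$

So for large $d$ the body has at least half the volume of $(1+1/(64k))\mathbf B$. Since $k^2\gamma\to0$, the part in which the output can lie has vanishing relative volume. ∎

## 3. The polar envelope.

For $y\in\mathbf R^d$ and $s>0$, define

$$\Psi(y,s)=s\,e^{V(y/s)/n},\qquad N(y)=\inf_{s>0}\Psi(y,s),\qquad F=\tfrac12N^2 .$$

As the perspective of a convex function, $\Psi$ is convex and homogeneous of degree one. Hence $N$ is the gauge of a convex body $K=\{N\le1\}$, which we call the *polar envelope* of $\pi$.

For a unit vector $u$ we have $N(u)^{-n}=\sup_r r^n\pi(ru)$. The supremum is attained at the unique minimiser $r^*=r^*(u)$ of the strictly convex function $V(ru)-n\log r$. The left derivative of $V(ru)$ at $r^*$ is at most $n/r^*$. By (1), therefore,

$$|V(r^*u)|\le n,\qquad e^{-1}\le r^*N(u)\le e. \tag{2}$$

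Let $\mathcal K=\{\Psi\le1\}\subset\mathbf R^d\times(0,e]$, whose projection is $K$. If $(Y,S)$ is uniform on $\mathcal K$, the substitution $y=sx$ shows that $Y/S\sim\nu_\pi$.

**Proposition 2.** *Assume (1), and let $s(\cdot)$ be a measurable function with $(y,s(y))\in\mathcal K$ for $y\in K$. Let $0<\delta<1/2$. For some $M=O(\log^3(d/\delta))$, a point within total variation distance $\delta$ of $\nu_\pi$ can be computed from $M$ independent uniform points $Y_i$ of $K$, the numbers $s(Y_i)$, and $M$ evaluations.*

**Proof.** Let $\ell(y)$ be the length of the chord of $\mathcal K$ above $y$, and let $\bar\ell=\mathbf E\ell(Y)$ for $Y$ uniform on $K$. The function $\ell$ is concave and $\ell(0)=1$. Thus $\ell\ge1-N$, which gives $\bar\ell\ge1/n$. By Prékopa's theorem, $\mathbf P(\ell(Y)\ge t)$ is log-concave in $t$. It equals $1$ at $t=0$ and is at most $1/2$ at $t=2\bar\ell$. Therefore

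$$\mathbf P(\ell(Y)\ge t)\le2^{-t/(2\bar\ell)},\qquad t\ge2\bar\ell. \tag{3}$$

Propose $(Y,S)$ with $S=s(Y)+\xi$, where $\xi$ has density $1/[Z(|\xi|+1/n)]$ on $[-3,3]$ and $Z=2\log(3n+1)$. The weight

$$\omega=(|\xi|+1/n)\,\mathbf 1_{\mathcal K}(Y,S)$$

converts this proposal into the uniform law on $\mathcal K$. Moreover $\mathbf E\omega=\bar\ell/Z$ and $\omega\le\ell(Y)+\bar\ell$. Run the independence Metropolis sampler on $M$ proposals, starting at the first and always leaving a state of weight zero. Return $Y/S$, or $0$ if the final weight is zero.

Put $b=(2k+1)\bar\ell$ for an integer $k\ge1$. By (3), except with probability $M2^{-k}$, the run coincides with the one using weights $\min(\omega,b)$. Also $\mathbf E(\omega-b)_+\le3\bar\ell\,2^{-k}$, so the two stationary laws differ by at most $3Z2^{-k}$. When this is at most $1/2$, the truncated kernel dominates $1/(6Zk)$ times its stationary law. The total error is thus at most

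$$(M+3Z)2^{-k}+\exp\{-(M-1)/(6Zk)\}.$$

Take $k$ to be a large multiple of $\log(d/\delta)$, and $M=1+\lceil6Zk\log(2/\delta)\rceil$. ∎

A search along one ray gives access to the envelope.

**Lemma 3.** *Assume (1). Let $u$ be a unit vector, let $r^*(u)$ be known within a factor $b\ge2$, and let $0<\gamma<1/2$. With $O(\log(b/\gamma))$ evaluations one can find $r_->0$ and a vector $p$ such that*

$$p\cdot y\le N(y)\ \text{ for all }y,\qquad p\cdot u\ge e^{-3\gamma}\,\Psi(u,1/r_-).$$

**Proof.** Call $r$ small if the evaluation at $ru$ returns a subgradient $v$ with $v\cdot ru\le n$, and large otherwise. Every $r<r^*$ is small and every $r>r^*$ is large. Bisection gives a small $r_-$ and a large $r_+$ with $r_-<r_+\le(1+\gamma)r_-$. Put $x_\pm=r_\pm u$.

The tangent returned at $x_-$ has slope $v_-$ with $-n\le v_-\cdot x_-\le n$, by (1). Its value at $x_+$ is therefore at least $V(x_-)-\gamma n$. If a tangent is returned at $x_+$, take a convex combination of the two tangents. If a separating vector $p_+$ is returned, then $p_+\cdot x_+>0$, and we add a non-negative multiple of $p_+\cdot(x-x_+)$ to the first tangent. Either way we can obtain an affine minorant $c+v\cdot x$ of $V$ with

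$$n\le v\cdot x_+\le(1+\gamma)n,\qquad c+v\cdot x_+\ge V(x_-)-\gamma n .$$

Put $p=e^{1+c/n}v/n$. The inequality $e^z\ge ez$ gives $\Psi(y,s)\ge p\cdot y$ for all $y,s$. The displayed bounds give $p\cdot u\ge e^{V(x_-)/n-2\gamma}/r_+$, which proves the second claim. ∎

## 4. The curvature of the envelope.

The next bound depends neither on $d$ nor on $\phi$.

**Proposition 4.** *There are universal constants $c,C>0$ such that, for every target in [A] or [B],*

$$c\,\kappa^{-3}N(e_1)^2I\le D^2F\le C\kappa^3N(e_1)^2I .$$

**Proof.** The conclusion is preserved under pointwise convergence of $N$. In [A], approximate $\phi$ from below by an increasing sequence of piecewise linear convex functions. In [B], replace the constraint by the penalty $k(W-d)_+^3$ and let $k\to\infty$. The minima defining $N$ converge, being minima of increasing sequences of lower semicontinuous functions with compact sublevel sets. Next mollify $\phi$, $V_0$ and $W$, restoring $\phi(0)=0$ and the values and gradients of $V_0$ and $W$ at the origin. A homogeneous $W$ is instead averaged over small rotations. These operations preserve the hypotheses and converge locally uniformly. We may thus assume that $V=V_0+\psi(W)$ is $C^2$ away from the origin.

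Fix $y$ with $N(y)=1$. Let $s$ be optimal, and put $x=y/s$ and $p=\nabla V(x)/n$. Then $p\cdot x=1$ and $e^{V(x)/n}=1/s$. Differentiating the perspective and minimising in $s$ gives

$$D^2F(y)[v,v]=\frac1{s^2}\Big\{(p\cdot v)^2+\min_{w\in v+\mathbf Rx}\Big(\frac1nD^2V(x)[w,w]+(p\cdot w)^2\Big)\Big\}. \tag{7a}$$

Write $w^\perp$ for the component of $w$ orthogonal to $x$, and put $\kappa'=100\kappa$. We claim that:

(i) $D^2V(x)[w,w]\ge n|w^\perp|^2/(\kappa'|x|^2)$ for all $w$;

(ii) $|p|^2|x|^2\le\kappa'$;

(iii) for each $v$ there is $w\in v+\mathbf Rx$ with $|w|\le2\sqrt{\kappa'}\,|v|$ and $D^2V(x)[w,w]\le\kappa'n|w|^2/|x|^2$.

Put $\lambda=\psi'(W(x))\ge0$ and $U=V_0+\lambda W$. At $x$ we have $\nabla V=\nabla U$ and $D^2V=D^2U+\psi''\nabla W\nabla W^T$. We shall use the inequality $|\nabla f(x)-\nabla f(0)|^2\le\beta\,x\cdot(\nabla f(x)-\nabla f(0))$, valid when $0\le D^2f\le\beta I$.

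In [A], $bI\le D^2U\le\kappa bI$ with $b=a_0+\lambda a_1$, and $b|x|^2\le n\le\kappa b|x|^2$. This gives (ii), and gives (i) when $\Gamma=W$. When $\Gamma=\sqrt{2W}$, (i) follows from

$$D^2(\phi\circ\Gamma)[w,w]\ge\phi'\,D^2\Gamma[w,w]=\lambda\min_{w'\in w+\mathbf Rx}D^2W[w',w']\ge\lambda a_1|w^\perp|^2 .$$

For (iii), choose $w$ orthogonal to $\nabla W$ and use $|x|^2|\nabla W|^2\le\kappa(x\cdot\nabla W)^2$.

In [B], $x\cdot\nabla V_0\ge|x|^2-\sqrt d\,|x|\ge-d/4$, so $|x|\le2\sqrt n$. If $\lambda>0$, then $x\cdot\nabla W\ge W\ge d$, and hence $\lambda\le3$. Thus $I\le D^2U\le4\kappa I$. It follows that $|x|^2\ge n/(8\kappa)$ and $|\nabla V|\le5\sqrt{\kappa n}$, which give (i) and (ii). For (iii), take $w=v$ if $\psi''=0$. Otherwise $W\ge d$, so $|x|^2|\nabla W|^2\le8\kappa(x\cdot\nabla W)^2$, and we choose $w$ orthogonal to $\nabla W$ as before.

By (ii), $|v|\le|p\cdot v|\,|x|+2\sqrt{\kappa'}\,|v^\perp|$. Substituting (i)–(iii) in (7a), and using $s|x|=|y|$, we obtain

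$$\frac{|v|^2}{5\kappa'^2|y|^2}\le D^2F(y)[v,v]\le\frac{9\kappa'^2|v|^2}{|y|^2}.$$

Finally, $1/|y|=N(y/|y|)$, and $N$ varies on the unit sphere by a factor $O(\sqrt\kappa)$. In [A] this holds because $V^-(x)\le V(x)\le V^-(\sqrt\kappa x)$ for a radial function $V^-$. In [B] it follows from (2) and the bounds on $|x|$. Since $D^2F$ is homogeneous of degree zero, the result follows. ∎

## 5. Three flows.

In Sections 5 and 6, $F$ is any function with $0\le D^2F\le I$ and $\nabla F(0)=0$. Put $g=\nabla F$ and $D(x)=\sqrt d+|x|$, and let $\|\cdot\|$ denote an $L^2$ norm. For $0<r\le1/2$, define

$$\pi_{x,r}(du)\propto e^{-F(u)-|u-x|^2/(2r^2)}du,\qquad F_r(x)=-\log\mathbf Ee^{-F(x+rG)},\qquad g_r=\nabla F_r .$$

Then $g_r(x)$ is the mean of $g$ under $\pi_{x,r}$, and $0\le D^2F_r\le I$. Write $U=x+rZ\sim\pi_{x,r}$. The law of $Z$ has Poincaré constant at most one (Brascamp and Lieb, 1976). Integration by parts gives $\mathbf E[Z\cdot(Z+rg(U))]=d$. By monotonicity of $g$,

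$$\|Z\|\le\sqrt d+r|x|,\qquad|g_r(x)-g(x)|\le rD(x). \tag{4}$$

Fix $x$ and $r$. For $0\le\rho\le1/2$, put $r(\rho)=r\sqrt{1-\rho^2}$ and

$$B_k(\rho,y)=r^{k-2}(D^kF_{r(\rho)})(x+r\rho y),\qquad m=m_\rho=B_1,\qquad J=B_2 .$$

Thus $\nabla_yB_k=\rho B_{k+1}$. Let $p_\rho$ be the law of $\rho Z+\sqrt{1-\rho^2}\,G$. Its density is a multiple of $\exp(-|y|^2/2-r^2B_0)$, and the multiple does not depend on $\rho$. Given that this variable equals $y$, the law of $U$ is $\pi_{x+r\rho y,\,r(\rho)}$.

**Lemma 5.** *Split the indices of $B_k$, $k\ge2$, into two non-empty groups. The resulting linear map between Euclidean tensor spaces has norm at most a constant depending only on $k$.*

**Proof.** Differentiating $g_r$ in its argument gives joint cumulants of $g(U)$ and $U/r^2$. So, up to the factor $(r/r(\rho))^{k-2}$, the tensor $B_k$ is a block of the $k$th cumulant of $\Xi=(Z,g(U)/r)$, formed at the shifted centre and radius. This vector has Poincaré constant at most $2$.

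Let $\chi$ be its cumulant generating function, and put $A_k=D_a^k\,e^{a\cdot\Xi-\chi(a)}|_{a=0}$. For $k\ge1$, $A_k$ has mean zero. For a symmetric tensor $T$, the gradient of $\langle T,A_k\rangle$ in $\Xi$ is $kT[A_{k-1},\cdot]$. Induction gives

$$\mathbf E\langle T,A_k\rangle^2\le2^k(k!)^2|T|^2 .$$

Thus the maps $\mathbf E[A_k\otimes A_l]$ have dimension-free norms. They are the derivatives at zero of $\exp\{\chi(a+b)-\chi(a)-\chi(b)\}$. Take logarithms. For $k,l\ge1$, this expresses $D_a^kD_b^l\chi(a+b)|_{a=b=0}$ as a finite combination of tensor products of those maps, with indices permuted within each group. ∎

Introduce a second vector $h$, and let $\mu_\rho=p_\rho\otimes\mathcal N(0,I)$ be the law of $(y,h)$. The adjoints of the gradients in $L^2(\mu_\rho)$ are

$$\nabla_y^*v=(y+r^2\rho m)\cdot v-\operatorname{div}_yv,\qquad\nabla_h^*v=h\cdot v-\operatorname{div}_hv .$$

Define three vector fields on $(\rho,y,h)$:

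$$\begin{aligned}
\mathcal T&=\partial_\rho-r^2m\cdot\nabla_y,\\
\mathcal R&=h\cdot\nabla_y-(y+r^2\rho m)\cdot\nabla_h=\nabla_h^*\nabla_y-\nabla_y^*\nabla_h,\\
\mathcal S&=Jh\cdot\nabla_y-(\nabla_y^*J)\cdot\nabla_h=\nabla_h^*J\nabla_y-\nabla_y^*J\nabla_h .
\end{aligned}$$

They are smooth and have linear growth. The operators $\mathcal R$ and $\mathcal S$ are antisymmetric, so their flows preserve $\mu_\rho$.

The heat equation reads $\partial F_r/\partial(r^2)=\frac12(\Delta F_r-|\nabla F_r|^2)$. It gives $\partial_\rho B_0=\nabla_y^*m$, which is the continuity equation for $\mathcal T$. Hence, for any $\eta$, the time-$t$ flow of $\mathcal T+\eta\mathcal S$ carries $\mu_\rho$ to $\mu_{\rho+t}$. Differentiating the heat equation $k\ge1$ times gives

$$\mathcal TB_k=\nabla_y^*B_{k+1}+r^2\rho\sum_E B_{|E|+1}\cdot B_{k-|E|+1}. \tag{5}$$

Here $E$ runs over the non-empty proper subsets of the $k$ indices, and the dot contracts the remaining index of each factor. In particular,

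$$\mathcal Tm=\nabla_y^*J,\qquad\mathcal Rm=\rho Jh. \tag{6}$$

**Lemma 6.** *Apply any $k$ operators from $\{\mathcal T,\mathcal R,\mathcal S\}$ in succession to $y$, $h$ or $m$. The result has $L^2(\mu_\rho)$ norm at most $C_kD(x)/r$, where $C_k$ depends only on $k$.*

**Proof.** Consider the following operations on tensor-valued functions: the two gradients, their adjoints, permutation of indices, and contraction with between $1$ and $l-1$ indices of $B_l$. Let $\mathfrak A$ consist of finite sums of compositions of these operations, with coefficients polynomial in $\rho$ and $r$. Then $\mathcal R,\mathcal S\in\mathfrak A$.

Each operation maps the Sobolev space $H^{j+1}(\mu_\rho)$ to $H^j(\mu_\rho)$ with a dimension-free bound. For contractions, use Lemma 5 and the product rule. For $\nabla_y^*$, use

$$\|\nabla_y^*v\|^2\le\|\nabla_yv\|^2+2\|v\|^2,\qquad[\nabla_y,\nabla_y^*]=I+r^2\rho^2J .$$

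The case of $\nabla_h^*$ is the same.

Next, $\mathfrak A$ is closed under commutation with $\mathcal T$. The operations in $h$ commute with $\mathcal T$, and $[\mathcal T,\nabla_y]=r^2\rho J\nabla_y$. Since $\frac d{d\rho}\int f\,d\mu_\rho=\int\mathcal Tf\,d\mu_\rho$, the commutator $[\mathcal T,\nabla_y^*]$ is the adjoint of $[\mathcal T,\nabla_y]$. The commutator with contraction by $B_l$ is contraction by the right side of (5). Its first term is handled by

$$(\nabla_y^*B_{l+1})\,v=\nabla_y^*(B_{l+1}v)+B_{l+1}\nabla_yv .$$

In each product in (5), the two factors can be ordered so that the first carries an input index and the second an output index. Treat their common index as an output of the first and an input of the second. The product is then a composition of two permitted contractions.

Now $\mathcal Ty=-r^2m$, $\mathcal Th=0$ and $\mathcal Tm=\nabla_y^*J\nabla_y\,y$. By induction, every function in the statement has the form $A_1y+A_2h+A_3m$ with $A_i\in\mathfrak A$ not depending on $d$ in form. By (4) and Lemma 5, each Sobolev norm of $y$, $h$ and $m$ is $O(D(x)/r)$. ∎

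The flows yield an exact identity. Let $y,h$ be independent standard normal vectors, and let $\theta,\eta>0$ with $\theta\le1/4$. Flow $y$ along $\mathcal T$ from $\rho=0$ to $\rho=\theta$, obtaining $y^+$. Then flow $(y^+,h)$ back to $\rho=0$ along $\mathcal T+\eta\mathcal S$. The final value $h^-$ of the second coordinate is standard normal. By (6), the derivative of $m+h/\eta$ along the backward path, with respect to $\rho$, is $\eta\mathcal Sm$. Put $c=\eta\int_0^\theta\mathcal Sm\,d\rho$ along that path, and $x^+=x+r\theta y^+$. Then

$$g_{r(\theta)}(x^+)+\frac r\eta h-rc=g_r(x)+\frac r\eta h^-. \tag{7}$$

So the correction $rc$ makes a random estimate of $g_r(x)$ exactly Gaussian.

We now approximate $y^+$ and $c$ by finite formulas. Fix an integer $q\ge9$. From here on, implied constants may depend on $q$, and $\theta$ is sufficiently small in terms of $q$. Let

$$\lambda=\theta^{q^2},\qquad\theta^{4q^3}\le\zeta\le\theta^{q^3},\qquad\eta=\lambda\theta^2\zeta,\qquad r\le\theta^{2q^3}.$$

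An *expression* is a function of $(y,h)$ built recursively in the form

$$\Phi=ay+bh+\sum_iw_i\,m_{\rho_i}(\Phi_i),\qquad0\le\rho_i\le2\theta. \tag{8}$$

Its coefficients are explicit scalars not depending on $F$, $x$ or $d$. Its *weight* is $\sum_i|w_i|$. Call it *tame* if it has $O(1)$ symbols, all coefficients of $y$ and $h$ are $O(1)$, and every argument $\Phi_i$, at every depth, has weight $O(\zeta)$.

A tame expression of weight $\omega$ is $O(1+\omega)$-Lipschitz. Substituting tame expressions of weight $O(\zeta)$ for $y$ and $h$ preserves tameness and adds $O(\zeta)$ to the weight. It adds nothing to the weight if $a=b=0$.

**Lemma 7.** *There are tame expressions $\hat y$, with $a=1$, $b=0$ and weight $O(\zeta)$, and $\hat c$, with $a=b=0$ and weight $O(\lambda)$, such that*

$$\|\hat y-y^+\|+\|\hat c-c\|=O(\theta^{q^4}D(x)/r).$$

**Proof.** Call a function *computable with weight $\omega$* at $\rho$ if, for every $P$, it is within $O(\theta^PD(x)/r)$ in $L^2(\mu_\rho)$ of a tame expression of weight $O(\omega)$. Constants here may depend on $P$. Losing a fixed power of $\theta$ in the error is harmless.

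Let $\mathcal X$ be one of $\mathcal T,\mathcal R,\mathcal S,\mathcal T+\eta\mathcal S$. Suppose its velocity in $(y,h)$ is computable with weight $\omega$ along the flow, and that $|t|\le\theta$ and $|t|\omega=O(\zeta)$. We claim that the time-$t$ flow is computable with weight $\zeta$.

To see this, start the exact path $z(\cdot)$ from $\mu_\rho$ and interpolate its velocity at the times $t_l=lt/P$, $0\le l\le P$. The law at each time is some $\mu_{\rho'}$. Lemma 6 and Taylor's formula therefore give

$$z(t_i)=z(0)+\sum_lQ_{il}\,\hat v_l(z(t_l))+O(\theta^PD(x)/r)\quad\text{in }L^2 .$$

Here $\hat v_l$ is the expression for the velocity, and $\sum_l|Q_{il}|=O(|t|)$. The right side has Lipschitz constant $O(|t|(1+\omega))=O(\theta)$ in the values $z(t_l)$. Applying it $P$ times, starting from the constant path, proves the claim.

Differentiating the polynomial that interpolates $m$ along the path gives a further conclusion. If $|t|$ is at least a fixed power of $\theta$, then $\mathcal Xm$ is computable with weight $1/|t|$, by expressions with $a=b=0$.

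We apply these facts three times.

1. The velocities of $\mathcal T$ and $\mathcal R$ are expressions of weight at most $r^2\le\zeta$. Taking $t=\theta$ gives $\hat y$. It also shows that $\mathcal Tm$ and $\mathcal Rm$ are computable with weight $1/\theta$ for $\rho\le\theta$.

2. Let $\rho$ lie between a fixed positive multiple of $\theta$ and $\theta$. By (6), the velocity $(Jh,-\nabla_y^*J)$ of $\mathcal S$ is computable with weight $\theta^{-2}$. Taking $t=\theta^2\zeta$ shows that $\mathcal Sm$ is computable with weight $\lambda/\eta$.

3. For such $\rho$, the velocity of $\mathcal T+\eta\mathcal S$ is computable with weight $r^2+\eta\theta^{-2}=O(\zeta)$. So its flow from $\theta$ back to each node $l\theta/P$, $1\le l\le P$, is computable with weight $\zeta$.

Approximate the integral defining $c$ by interpolatory quadrature at these nodes. Lemma 6 bounds the error, and the absolute quadrature weights sum to $O(\theta)$. Substituting the expressions from steps 1–3 gives $\hat c$. ∎

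## 6. Sampling with noisy gradients.

The expressions involve $g_r$, which cannot be evaluated. We instead construct routines that accept $x$ with Gaussian noise and return $g_r(x)$ with Gaussian noise. For $0\le j\le q^2$, put

$$\zeta_j=\theta^{q^3+3qj},\quad\eta_j=\lambda\theta^2\zeta_j,\quad\tau_j=\theta^{j+1},\quad\Delta_j=\theta^{(q^2-4)j}.$$

Let $\sigma_0=0$, and $\sigma_j=2/(\theta\eta_j)$ for $j\ge1$. With $j'=\max(j-q,0)$, comparison of exponents gives, for $j\ge1$,

$$\zeta_j\sigma_{j'}\le2\theta\tau_j,\qquad\lambda\sigma_{j-1}\le2\theta/\eta_j,\qquad\lambda\Delta_{j-1}+\zeta_j\Delta_{j'}+\theta^{q^4}\le3\theta^4\Delta_j. \tag{9}$$

Write $\mathcal W$ for the quadratic Wasserstein distance. A *vector operation* is a linear combination of boundedly many vectors or the generation of a normal vector.

**Proposition 8.** *For $0\le j\le q^2$ and $0<r\le\theta^{2q^3}$ there is a randomised routine $\mathcal G_j(r)$, using at most $\theta^{-3j}$ values of $g$ and vector operations, with the following properties.*

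*(a) If its input has law $\mathcal N(x,\tau_j^2r^2I)$, its output is within $\mathcal W$-distance $\Delta_jD(x)$ of $\mathcal N(g_r(x),\sigma_j^2r^2I)$. For $j\ge1$ it has a second output, within the same distance of $\pi_{x,r}$.*

*(b) Fix its random numbers. Moving the input by a vector $z$, and replacing $g$ by any $\tilde g$ with $|\tilde g-g|\le\xi$, moves each output by at most $2(|z|+\xi)$.*

**Proof.** Let $\mathcal G_0(r)$ return $g(u)$ on input $u$. It has the required properties by (4). Now let $j\ge1$ and argue by induction.

*One step.* Take $\hat y$ and $\hat c$ from Lemma 7 with $\zeta=\zeta_j$. Let $\nu=O(1)$ be the number of occurrences of $m$ in them, counting nested and repeated occurrences separately. Given the input $u$, proceed as follows.

(i) Draw $G_0,\dots,G_\nu$, with average $\bar G$, and put $u_l=u+\tau_jr\sqrt{\nu+1}\,(G_l-\bar G)$. If $u\sim\mathcal N(x,\tau_j^2r^2I)$, the $u_l$ are independent with law $\mathcal N(x,(\nu+1)\tau_j^2r^2I)$. Add fresh noise to $u_0$ to obtain $v=x+r\theta y$, with $y$ standard normal. Draw $h$. The routine knows $v$ and $h$, but not $x$ or $y$.

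(ii) Treat the occurrences of $m$ from the innermost outwards. If the $l$th is $m_\rho(\Phi)$, with $\Phi$ as in (8), then $r\,m_\rho(\Phi)=g_{r(\rho)}(z_l)$, where

$$z_l=\Big(1-\frac{a\rho}\theta\Big)x+\frac{a\rho}\theta v+r\rho bh+\rho\sum_iw_i\,r\,m_{\rho_i}(\Phi_i).$$

Form this vector with $u_l$ in place of $x$, and with the outputs already obtained in place of $r\,m_{\rho_i}(\Phi_i)$. Add noise as specified below, and pass the result to $\mathcal G_k(r(\rho))$. Use $k=j-1$ for the outermost occurrences in $\hat c$, and $k=j'$ for all others.

(iii) Use these outputs to form $u^+$, the version of $x+r\theta\hat y=v+r\theta(\hat y-y)$, again with added noise. Likewise form $o$, the version of $rh/\eta_j-r\hat c$.

To specify the added noise, suppose that each call returned exactly its intended Gaussian law. Condition on $y,h$. Distinct subexpressions use independent random numbers. By (9), the vector formed in (ii) is then normal with mean $z_l$ and a known variance $O(\tau_j^2r^2)$ per coordinate. Raise this to $\tau_k^2r(\rho)^2$, which is possible since $k<j$. Similarly raise the variance of $u^+$, which is $O(\theta^2\tau_j^2r^2)$, to $\tau_j^2r(\theta)^2$. The variance of $o$ is a known number $s^2=O(\theta^2r^2/\eta_j^2)$.

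For the actual calls, let $d_l$ be the conditional $\mathcal W$-error of the $l$th output. Independence and the induction hypothesis give

$$d_l\le\Delta_kD(z_l)+2\rho\sum_i|w_i|\,d_i ,$$

where the sum is over its immediate subexpressions. By (4) and tameness, $\|D(z_l)\|=O(D(x))$.

Define the *ideal step* to return

$$u^+=x^++\tau_jr(\theta)G,\qquad o=rh/\eta_j-rc+sG',$$

with $G,G'$ independent. Lemma 7, the recursion for $d_l$ and (9) show that the actual pair $(u^+,o)$ is within $\mathcal W$-distance $O(\theta^4\Delta_jD(x))$ of the ideal pair.

*The routine.* Perform $L$ steps with radii $r_i=(1-\theta^2)^{i/2}r$, feeding each $u^+$ into the next step. Choose $L=O(\theta^{-2}\log(1/\theta))$ so that $r_L\le\theta^{q^4}$. If $u^{\rm end}$ is the last value of $u^+$, return

$$g(u^{\rm end})+\sum_{i<L}o_i$$

with added noise, and return $u^{\rm end}$ as the second output. The cost is $O(L\theta^{-3(j-1)})$, which is at most $\theta^{-3j}$.

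For (b), a change $z$ in the input of a step changes each call by $O(|z|+\xi)$. It therefore changes $u^+$ by at most $|z|+O(\zeta_j)(|z|+\xi)$, and $o$ by $O(\lambda)(|z|+\xi)$. Since $L(\lambda+\zeta_j)\to0$ with $\theta$, (b) follows. The same argument applies to any final portion of the routine.

For (a), first let all steps be ideal, with successive centres $x_0=x,x_1,\dots,x_L$. The conditional law of $U$ found in Section 5 gives $\pi_{x,r}=\mathbf E\,\pi_{x_i,r_i}$. By (4), $\|D(x_i)\|\le3D(x)$. Again by (4), $u^{\rm end}$ is within $O(r_LD(x))$ of $\pi_{x,r}$, and $g(u^{\rm end})$ is within $O(r_LD(x))$ of $g_{r_L}(x_L)$. Identity (7) telescopes:

$$g_{r_L}(x_L)+\sum_{i<L}o_i=g_r(x)+\sum_{i<L}\Big(\frac{r_i}{\eta_j}h_i^-+s_iG_i'\Big).$$

Given the earlier steps, $h_i^-$ and $G_i'$ are independent standard normal vectors. So the last sum is Gaussian, with a known variance at most $2r^2/(\theta\eta_j)^2$ per coordinate. The final added noise raises this to $\sigma_j^2r^2$.

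Finally, replace the ideal steps by actual steps one at a time, beginning with the last. The step being replaced has only ideal predecessors, so its input has the required Gaussian law given their centres and their outputs $o_i$. By (b) for the remaining steps, each replacement costs $O(\theta^4\Delta_jD(x))$. The total error is $O(L\theta^4\Delta_jD(x))$, which is at most $\Delta_jD(x)$. ∎

**Proposition 9.** *For every $\varepsilon>0$ there are $C,c>0$ with the following property. Let $\kappa^{-1}I\le D^2F\le I$, $\nabla F(0)=0$ and $0<\delta<1/2$, and put $\Lambda=d\kappa/\delta$. A point within total variation distance $\delta$ of the law proportional to $e^{-F}$ can be produced with $C\kappa\Lambda^\varepsilon$ gradients and vector operations. The gradients may have errors of norm at most $c\Lambda^{-4}$. Each is requested at a point $z$ with $\mathbf E\log(2+|z|)\le C\Lambda^\varepsilon$.*

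**Proof.** Take $\theta=c_q\Lambda^{-4/q^4}$ with $c_q$ small, $r=\theta^{2q^3}$ and $\Delta=\Delta_{q^2}$. Since $q\ge9$,

$$\Delta/r^2\le\theta^{q^4/2}\le c_q\Lambda^{-2},\qquad\Delta\ge c_q^{q^4}\Lambda^{-4}.$$

Allow gradient errors up to $\Delta$.

The Gibbs update that sets $x=X+rG$ and draws $X'\sim\pi_{x,r}$ preserves $e^{-F}$. Synchronous coupling of Langevin diffusions gives

$$\mathcal W(\pi_{x,r},\pi_{x',r})\le|x-x'|/(1+r^2/\kappa).$$

Start at $0$, and implement each draw by the second output of $\mathcal G_{q^2}(r)$ on input $x+\tau_{q^2}rG$. The error of a draw is at most $3\Delta D(x)$. The target has second moment at most $\kappa d$. Hence the $\mathcal W$-distance $w_k$ from the target after $k$ updates satisfies $w_0\le\sqrt{\kappa d}$ and

$$w_{k+1}\le\Big(1-\frac{r^2}{2\kappa}\Big)w_k+3\Delta\big(w_k+3\sqrt{\kappa d}\big).$$

After $O(\kappa r^{-2}\log\Lambda)$ updates, $w_k\le\delta^2/(2\sqrt d)$.

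Add $\varsigma G$ to the result, with $\varsigma=\delta/(2\sqrt d)$. It is then within total variation distance $w_k/(2\varsigma)\le\delta/2$ of $X+\varsigma G$, where $X$ has the target law. Since $\mathbf E|g(X)|^2\le d$, the law of $X+\varsigma G$ is within $\varsigma\sqrt d/2\le\delta/4$ of the target.

The cost is $O(\kappa\theta^{-4q^3-3q^2}\log\Lambda)=O(\kappa\Lambda^{18/q}\log\Lambda)$. Each routine starts from an input with second moment $O(\kappa d)$ and performs at most $\theta^{-3q^2}$ operations. Include the normal vectors and the gradient error bound among the norms present. Each operation then multiplies the largest norm by at most $\theta^{-O(1)}$. So $\mathbf E\log(2+|z|)=O(\theta^{-3q^2}\log\Lambda)$. Taking $q$ large completes the proof. ∎

## 7. The cost of polar sampling.

We return to $F=N^2/2$ and combine the preceding results.

**Theorem 10.** *For every $\varepsilon>0$ there is a constant $C_\varepsilon$, and an algorithm, with the following property. Let $\pi$ satisfy (1), and suppose that*

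$$(\beta/\kappa)I\le D^2(N^2/2)\le\beta I$$

*for known $\beta$ and $\kappa$. For $0<\delta<1/2$, the algorithm returns a point within total variation distance $\delta$ of $\nu_\pi$. Its expected number of evaluations is at most*

$$C_\varepsilon\,\kappa\,(d\kappa/\delta)^\varepsilon ,$$

*and its expected number of other operations is at most $d$ times this bound.*

**Proof.** Rescale so that $\beta=1$. By (2), every $r^*(u)$ is then known within a factor $O(\sqrt\kappa)$.

For $y\ne0$, apply Lemma 3 in the direction of $y$, and put $\tilde g(y)=(p\cdot y)p$. The affine function

$$y'\mapsto(p\cdot y)(p\cdot y')-\tfrac12(p\cdot y)^2$$

lies below $F$, and at $y$ it is at least $(1-6\gamma)F(y)$. Since $D^2F\le I$, this implies $|\tilde g(y)-\nabla F(y)|^2\le6\gamma|y|^2$. So $\nabla F(y)$ can be computed to the accuracy required in Proposition 9 with $O(\log\Lambda+\log(2+|y|))$ evaluations.

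Let $M$ be as in Proposition 2 for error $\delta/2$. Use Proposition 9 to obtain $M$ independent draws from $e^{-F}$, each with error $\delta/(4M)$. Under $e^{-F}$ the direction $u$ has density proportional to $N(u)^{-d}$, as it does under the uniform law on $K$.

For the direction $u$ of each draw, apply Lemma 3 with $\gamma=\delta/(12dM)$. Put $\hat N=\Psi(u,1/r_-)$, so that $N(u)\le\hat N\le e^{3\gamma}N(u)$. With $T$ uniform on $(0,1)$, set

$$Y=T^{1/d}u/\hat N,\qquad s(Y)=|Y|/r_- .$$

Then $\Psi(Y,s(Y))=T^{1/d}\le1$. If $u$ has its exact law, $Y$ is within total variation distance $3\gamma d=\delta/(4M)$ of uniform on $K$. On the part of $K$ that is never produced, define $s(\cdot)$ to be the midpoint of the chord.

Proposition 2 now gives total error at most $\delta$. Running the subroutines with a smaller exponent absorbs the extra factors in the cost. ∎

**Corollary 11.** *Let $\pi$ belong to [A] or [B], with $\kappa$ known, and let $r^*(e_1)$ be known within a factor $2$. For every $\varepsilon>0$ and $0<\delta<1/2$, a point within total variation distance $\delta$ of $\nu_\pi$ can be produced with $O_\varepsilon(\kappa^6(d\kappa/\delta)^\varepsilon)$ expected evaluations, and $d$ times as many other operations.*

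**Proof.** Both classes satisfy (1). By (2) and Proposition 4, Hessian bounds for $N^2/2$ with ratio $O(\kappa^6)$ are known. Apply Theorem 10 with exponent $\varepsilon/6$. ∎

**Remarks.**

1. The algorithm is not told $V_0$, $W$ or $\phi$. It only evaluates $V$. The required estimate of $r^*(e_1)$ comes from one doubling search along a ray.

2. In [A] with $a_0>0$, take $f_0=e^{-V_0}$ and $f_1=e^{-\phi(\Gamma)}$. The $X$-update of the corresponding simple slice sampler draws from $f_0$ restricted to a sublevel set of $\Gamma$. This law again belongs to [A], so the corollary also bounds the cost of that update.

## 8. Conclusion.

The polar slice sampler showed that, under spherical symmetry, neither the dimension nor the radial profile need affect convergence. For targets with a well-conditioned polar envelope, we have shown that the radial profile does not affect the bound on total cost, and that the dimension enters the number of evaluations only through $d^\varepsilon$. This covers targets whose asymmetry parameter is exponentially small, as well as targets with a hard boundary.

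The result has clear limits. The algorithm keeps the polar decomposition but is not a slice sampler, and it uses subgradients. The constant $C_\varepsilon$ is very large, so we make no claim of practical efficiency. Class [A] requires a common centre for its two terms, and both classes allow only one constraint or penalty. Proposition 1 shows that many intersecting constraints can force polynomial cost. The proof leaves open the case of a fixed number of constraints, and whether $d^\varepsilon$ can be replaced by a power of $\log d$.
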